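# Tight bounds on the max-flow min-cut ratio in terms of the multicut ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an undirected network with $k$ commodities in which, for the given capacities and for every subset of the commodities, the minimum multicut is at most $\alpha$ times the maximum total flow. The two bounds of Plotkin and Tardos on the min-cut max-flow ratio, $O(\log^2 k)$ in general and $O(\log k)$ in planar networks, both have the form $O(\alpha\log k)$. We determine how far a bound in terms of $\alpha$ and $k$ can be improved.

For every $1<\alpha\le\log k$ we construct such a network, with equal demands, whose min-cut max-flow ratio is $\Omega((1-1/\alpha)\,\alpha^{1/3}\log^{2/3}k)$. We also prove that the ratio is always $O(\alpha^{1/3}\log^{2/3}k)$. The two bounds match whenever $\alpha$ is bounded away from 1. In particular, for fixed $\alpha>1$ the worst ratio is $\Theta(\log^{2/3}k)$.

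For every $1\le\Delta\le\log n$, the same networks give metrics with at most $n$ points and doubling dimension $O(\Delta)$ that need distortion $\Omega(\sqrt{\Delta\log n})$ to embed in $L_1$. This matches the upper bound of Krauthgamer, Lee, Mendel and Naor.

## 1 Introduction

When several commodities share an undirected network, there are two standard ways to measure how much the network can carry. One can maximize the total amount shipped, or one can maximize a common fraction of prescribed demands. The first quantity is bounded by the capacity of any *multicut*, a set of edges that disconnects every source from its sink. The second is bounded by the capacity of any cut divided by the demand that crosses it.

Neither bound is exact. The loss in the second is the *min-cut max-flow ratio*. We call the largest loss in the first, over all subsets of the commodities, the *multicut ratio* of the problem, and denote it by $\alpha$. This paper asks how well the multicut ratio controls the min-cut max-flow ratio.

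Following the work of Leighton and Rao [14] on uniform demands, the first bounds for general demands [10, 5, 9] contained a factor $\log D$, where $D$ is the sum of the (integral) demands. Plotkin and Tardos [17] showed that commodities of very different sizes hardly interfere, so that $\log D$ may be replaced by $\log k$. They obtained $O(\log^2k)$ in general networks and $O(\log k)$ in planar ones. Since $\alpha=O(\log k)$ in general [5] and $\alpha=O(1)$ in planar networks [9, 19], both results are cases of the bound $O(\alpha\log k)$, which was stated in this generality by Kahale [7].

Later improvements came from metric embeddings. Linial, London and Rabinovich [15] and Aumann and Rabani [1] proved the bound $O(\log k)$ for all networks. Expanders attain it, but their multicut ratio is also logarithmic. In planar networks the ratio is $O(\sqrt{\log k})$ [18, 11]. For arbitrary networks with constant $\alpha$, we know of no earlier upper bound below $O(\log k)$, and of no published lower bound that grows with $k$.

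We show that for any fixed $\epsilon>0$ and all $1+\epsilon\le\alpha\le\log k$, the worst min-cut max-flow ratio is
$$\Theta(\alpha^{1/3}\log^{2/3}k).$$
The main part is the lower bound. It shows that even if multicuts are within one percent of the total flow for every subset of the commodities, the min-cut max-flow ratio can be $\Omega(\log^{2/3}k)$. Thus the multicut ratio of a planar instance suffices to improve the bound of [17] to $O(\log^{2/3}k)$, but by itself it cannot give the bound of [18, 11].

The construction also has a consequence for embeddings. An $n$-point metric of doubling dimension $\Delta$ embeds in Euclidean space, and hence in $L_1$, with distortion $O(\sqrt{\Delta\log n})$ [11]. Jaffe, Lee and Moharrami [6] proved that this is optimal for Euclidean space. For $L_1$ it was known to be optimal when $\Delta=\Theta(\log n)$ [15], and when $\Delta$ is constant, by the work of Naor and Young on the Heisenberg group [16]. We prove that it is optimal in the whole range, by an elementary argument.

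Our networks combine two known devices. Gluing copies of a plane together at every scale is due to Lee and Sidiropoulos [13], who used it to obtain distortion $\Omega(\sqrt{\log n/\log\log n})$ in constant dimension. Dividing a product by the dual of a good code is due to Khot and Naor [8]. The telescoping sum in Lemma 4.4 is a form of the differentiation arguments of [3, 12]. The new ingredients are a count of approximate centers of symmetry that loses no logarithmic factor, and an analysis that applies to all length functions and not only to cuts. The upper bound uses the idea of measured descent [11] and the random partitions of [2, 4].

Our multicut ratio refers to the given capacities and the given commodities. We leave open what happens if it is required to be small for *every* choice of capacities on the graph. We also do not know whether the min-cut max-flow ratio is bounded when $\alpha$ is exactly 1.

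## 2 Definitions and Notation

A problem consists of an undirected graph with capacities $u(e)\ge0$ and $k$ commodities. Commodity $i$ has terminals $s_i,t_i$, joined by a path of positive capacity, and demand $d_i>0$. Logarithms are to base 2, and asymptotic bounds assume $k\ge2$.

Let $z^*$ be the largest $z$ such that the demands $zd_i$ can be shipped simultaneously, and let $\lambda^*=1/z^*$. For a node set $U$, let $u(U)$ and $d(U)$ be the capacity and the demand that cross the cut $(U,\bar U)$. Let $S^*=\min u(U)/d(U)$, taken over cuts with $d(U)>0$. The min-cut max-flow ratio is $S^*/z^*$.

For a set $I$ of commodities, let $d(I)$ be their total demand. Let $F(I)$ be the maximum total flow between their terminal pairs, with the demands ignored, and let $M(I)$ be the minimum capacity of a multicut for $I$. The multicut ratio is
$$\alpha=\max_{I\neq\emptyset} M(I)/F(I).$$

The *volume* of a length function $\ell\ge0$ on the edges is $\sum_e u(e)\ell(e)$. We use two standard consequences of linear programming duality. First, $\lambda^*$ is the maximum of $\sum_i d_i\,\mathrm{dist}_\ell(s_i,t_i)$ over length functions of volume 1. Second, $F(I)$ is the minimum volume of a length function under which every pair in $I$ is at distance at least 1.

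Suppose that $S^*\ge1$. Integrating $d(U)\le u(U)$ over the level sets of a real function $\phi$ on the nodes gives
$$\sum_i d_i|\phi(s_i)-\phi(t_i)|\le\sum_{vw}u(vw)|\phi(v)-\phi(w)|. \tag{1}$$
Summing the same inequality over the components left by a multicut for $I$ counts each commodity of $I$ twice and each edge of the multicut at most twice. Hence
$$d(I)\le M(I)\le\alpha F(I). \tag{2}$$

## 3 Min-Ratio Cuts in Networks with Small Multicut Ratio

We begin with the upper bound, since its proof shows what an extremal network must look like.

**Theorem 3.1** In an undirected problem with $k$ commodities and multicut ratio $\alpha$, we have $S^*/z^*=O(\alpha^{1/3}\log^{2/3}k)$.

We group the commodities according to how fast the number of terminals grows around them. Fast growth can occur at only a few distance scales near any one point, so we can afford a separate multicut for each scale. Where the growth is slow, we can serve all scales with one random function.

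Scale the demands so that $S^*=1$. Take lengths of volume 1 with $\lambda^*=\sum_i d_ir_i$, where $r_i=\mathrm{dist}(s_i,t_i)$, and ignore commodities with $r_i=0$. Regard every edge as a segment of its length, with its volume spread evenly along it. Let $n(x,r)$ be the number of the $2k$ terminals that are within distance $r$ of the point $x$.

Let $R_i$ be the power of 2 with $R_i\le r_i<2R_i$. Name the terminals so that $n(s_i,R_i/8)\le n(t_i,R_i/8)$, and put
$$g_i=\log\frac{n(s_i,4R_i)}{n(s_i,R_i/8)}.$$
The balls of radius $R_i/8$ around $s_i$ and $t_i$ are disjoint and lie within $4R_i$ of $s_i$, so $g_i\ge1$. For powers of two $g\ge1$ and $R$, let $I(g,R)$ consist of the commodities with $g\le g_i<2g$ and $R_i=R$. Let $N(g,R)$ be the set of points within $R/16$ of their sources. With $\Lambda_g=\sum_R R\,d(I(g,R))$, we have $\lambda^*\le2\sum_g\Lambda_g$.

**Lemma 3.2** For fixed $g$, a point lies in at most $\sigma_g=7\log(2k)/g$ of the sets $N(g,R)$.

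*Proof:* If $x$ is within $R/16$ of $s_i$, where $i\in I(g,R)$, then $1\le n(x,R/16)\le n(s_i,R/8)$ and $n(x,8R)\ge n(s_i,4R)$. Hence $n(x,8R)\ge2^g n(x,R/16)$. These inequalities can be chained over the values of $\log R$ in one residue class modulo 7. Each class therefore contributes at most $\log(2k)/g$ values. ∎

**Lemma 3.3** $\Lambda_g\le16\alpha\sigma_g$.

*Proof:* Give each edge a new length, equal to $16/R$ times the length of its part in $N(g,R)$. Every pair in $I(g,R)$ is now at distance at least 1. By (2), $R\,d(I(g,R))$ is at most $16\alpha$ times the volume of $N(g,R)$. Sum over $R$ and apply Lemma 3.2. ∎

**Lemma 3.4** $\Lambda_g\le192\,g\sqrt{\sigma_g}$.

*Proof:* For each $R$, order the terminals at random and choose $\theta$ uniformly in $[R/4,R/3]$. Assign each point to the first terminal within distance $\theta$ of it, if there is one. Let $\tau=R/(96g)$. For $i\in I(g,R)$, call $s_i$ *padded* if the first terminal within $\theta+\tau$ of $s_i$ is in fact within $\theta-\tau$. In this case all points within $\tau$ of $s_i$ are assigned to that terminal.

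The $j$th closest terminal to $s_i$ can prevent padding only if its distance from $s_i$ is within $\tau$ of $\theta$ and it precedes the $j-1$ closer ones. This has probability at most $24\tau/(Rj)$, and requires $n(s_i,R/8)<j\le n(s_i,4R)$. So $s_i$ fails to be padded with probability at most $(24\tau/R)\cdot2g=1/2$.

For a terminal $c$ that receives padded sources, let $P_{R,c}$ be the set of these sources, and put
$$\psi_{R,c}(x)=\max\{0,\ \tau-\mathrm{dist}(x,P_{R,c})\}.$$
This function has slope at most 1, and it is positive only at points of $N(g,R)$ that are assigned to $c$. By Lemma 3.2, at most $\sigma_g$ of these functions are positive at any point. Let $\phi$ be their sum with independent random signs. At almost every point of an edge, the expected absolute slope of $\phi$ is at most $\sqrt{\sigma_g}$. Hence the right side of (1) has expectation at most $\sqrt{\sigma_g}$.

Suppose that $i\in I(g,R)$ and $s_i\in P_{R,c}$. Then $\psi_{R,c}(s_i)=\tau$, and $\psi_{R,c}(t_i)=0$ because $r_i>2\theta$. Averaging over the sign of $\psi_{R,c}$ shows that $|\phi(s_i)-\phi(t_i)|$ has expectation at least $\tau$. So the left side of (1) has expectation at least $\Lambda_g/(192g)$. ∎

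*Proof of Theorem 3.1:* By the last two lemmas,
$$\Lambda_g=O\left(\min\left\{\frac{\alpha\log k}{g},\ \sqrt{g\log k}\right\}\right).$$
The two expressions are equal at $g=\alpha^{2/3}\log^{1/3}k$, where their value is $\alpha^{1/3}\log^{2/3}k$. The minimum decreases geometrically on both sides of this point as $g$ runs through the powers of 2. ∎

## 4 Networks that Attain the Bound

The proof above suggests a network with $L$ distance scales and growth $2^{\Theta(m)}$ at each of them, where $mL\approx\log k$ and $m\approx\alpha\sqrt L$. We build it from a product of $m$ planes. Each scale has its own label, and the flow must change this label. The label can be changed in a given plane only outside certain holes, and a code forces the flow to leave a hole in $\Omega(m)$ planes. We make no attempt to optimize the constants.

**The planes.** Let $L\ge1$, and let $T$ be the two-dimensional torus grid of side $2^{L+4}$. For $1\le j\le L$, let $H_j\subset T$ consist of the points with both coordinates in $[2^j,2^{j+1})$ modulo $2^{j+4}$. Thus $H_j$ is a periodic array of squares of side $2^j$, which we call the *holes of level $j$*. It contains a fraction $p=1/256$ of the points.

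**The labels.** Fix a prime $q$ with $q^{p/100}\ge4$. Throughout, $m$ is at least a sufficiently large absolute constant $m_0$. There is a subspace $K\subseteq\mathbb F_q^m$ of dimension at most $0.91pm$ such that every nonzero vector of $K^\perp$ has at least $0.9pm$ nonzero entries. Indeed, if $K$ is spanned by $\lfloor0.91pm\rfloor$ random vectors, the expected number of offending vectors is at most
$$2^mq^{0.9pm}\cdot q^{1-0.91pm}\le q2^{-m}<1.$$
Let $\Gamma=\mathbb F_q^m/K$, and let $\Gamma_a$ be the image in $\Gamma$ of the $a$th coordinate axis.

**The network.** The node set is $X=T^m\times\Gamma^L$. We write a node as $v=(x_1,\dots,x_m;\omega_1,\dots,\omega_L)$, and let $v^{j,\gamma}$ be the node obtained by adding $\gamma$ to $\omega_j$. There are two kinds of edges.

- A *grid edge of plane $a$* changes $x_a$ by one step in $T$. It has capacity $1/|X|$, so the grid edges have total capacity $2m$.
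- A *switch of level $j$ in plane $a$* joins $v$ to $v^{j,\gamma}$ whenever $x_a\notin H_j$ and $\gamma\in\Gamma_a$. For now its capacity is infinite.

**The commodities.** A *fiber of level $j$* is a set $\Phi=\{v^{j,\gamma}:\gamma\in\Gamma\}$. It is *active* if $x_a\in H_j$ for at most $1.02pm$ planes $a$. For every ordered pair of distinct nodes in an active fiber of level $j$, we create $2^{L-j}$ commodities, each of demand $2^{-L}/(|X||\Gamma|)$. The numbers of nodes and of commodities are at most $2^{c_1mL}$ for an absolute constant $c_1$.

A pseudometric $\rho$ on $X$ is *admissible* if the two ends of every switch are at distance zero. Let $Y_a$ be the sum of $u(e)\rho(e)$ over the grid edges of plane $a$, and let $Y=\sum_aY_a$. Let $\rho_0$ be the shortest path distance when grid edges have length 1 and switches have length 0.

**Theorem 4.1** For all $m\ge m_0$ and $L\ge1$, this problem has the following properties.

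(a) If the cut $(U,\bar U)$ contains no switch, then $d(U)=O(\sqrt L/m)\,u(U)$.

(b) For every admissible $\rho$ and every $t>0$, the commodities with $\rho(s_i,t_i)\ge t$ have total demand $O(1+\sqrt L/m)\,Y/t$.

(c) $\sum_i d_i\rho_0(s_i,t_i)=\Omega(mL)$.

We first derive our two lower bounds from this theorem.

**Corollary 4.2** For all $k$ and $1<\alpha\le\log k$, there is an undirected problem with at most $k$ commodities, equal demands, and multicut ratio at most $\alpha$, in which
$$S^*/z^*=\Omega\big((1-1/\alpha)\,\alpha^{1/3}\log^{2/3}k\big).$$

*Proof:* For bounded $k$ a single commodity suffices, so assume that $k$ is large. Take
$$m=\left\lceil\frac{\alpha^{2/3}\log^{1/3}k}{2c_1}\right\rceil,\qquad L=\left\lfloor\left(\frac{\log k}{\alpha}\right)^{2/3}\right\rfloor .$$
Then $m\ge m_0$, $L\ge 1$, $c_1mL\le\log k$, and $\sqrt L/m=O(1/\alpha)$. Multiply all demands by $\beta=c(\alpha-1)$. If the absolute constant $c>0$ is small enough, then (a) becomes $d(U)\le u(U)$, and the total demand in (b) is at most $(\alpha-1)Y/t$.

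Now move the source of each commodity $i$ to a new leaf, joined to the old source by an edge of capacity $d_i$. Set the capacity of each switch to the total demand. The total flow can never exceed this amount, so the switch capacities do not restrict any flow.

A cut that contains a switch satisfies $d(U)\le u(U)$ trivially. For any other cut, a separated commodity either has its leaf edge in the cut or has its old terminals separated. Hence $S^*\ge1$. By (c), any flow that meets the demands places a total load of $\Omega(\beta mL)$ on the grid edges, whose capacity is $2m$. So $S^*/z^*\ge\lambda^*=\Omega(\beta L)$, which is the claimed bound.

It remains to bound the multicut ratio. Let $I$ be a set of commodities. Their leaf edges form a multicut, so $M(I)\le d(I)$. Take lengths of volume $F(I)$, zero on the switches, under which all pairs of $I$ are at distance at least 1. Write $F(I)=V+V'$, where $V$ is the volume of the grid edges and $V'$ that of the leaf edges. The resulting distance on $X$ is admissible and has $Y\le V$.

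Put $t=1-1/\alpha$. By (b), the commodities whose old terminals are at distance at least $t$ have total demand at most $(\alpha-1)V/t=\alpha V$. Every other commodity of $I$ has a leaf edge of length at least $1/\alpha$, so these have total demand at most $\alpha V'$. Therefore $M(I)\le d(I)\le\alpha F(I)$. ∎

Recall that a metric has doubling dimension at most $\Delta$ if every ball can be covered by $2^\Delta$ balls of half its radius.

**Corollary 4.3** For $1\le\Delta\le\log n$, there is a metric with at most $n$ points and doubling dimension $O(\Delta)$ whose embeddings in $L_1$ all have distortion $\Omega(\sqrt{\Delta\log n})$.

*Proof:* We may assume that $n$ is large. Take $m=m_0+\lfloor\Delta/(2c_1)\rfloor$ and $L=\lfloor\log n/(c_1m)\rfloor\ge1$, and use $\rho_0$ with points at distance zero identified. An $L_1$ metric $\rho$ on this space is a nonnegative combination of cuts that contain no switch. If $\rho_0\le\rho\le\kappa\rho_0$, then (c) and (a) give $\Omega(mL)\le O(\sqrt L/m)\cdot2m\kappa$. So $\kappa=\Omega(m\sqrt L)=\Omega(\sqrt{\Delta\log n})$.

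To bound the dimension, consider the paths of length at most $R$ from a node $(x;\omega)$, and let $s=R/m$. For each path there are positive integers $k_a$, with sum at most $2m$, such that it takes at most $k_as$ steps in plane $a$. There are at most $4^m$ such vectors $(k_a)$. Fix one, and let $B_a\subseteq T$ be the square of radius $k_as$ around $x_a$.

The path changes $\omega_j$ by $\sum_a\gamma_{j,a}$, where $\gamma_{j,a}\in\Gamma_a$, and $\gamma_{j,a}=0$ if $B_a\subseteq H_j$. If $B_a$ misses $H_j$, we can undo $\gamma_{j,a}$ at the endpoint at no cost. If $2^j\le s/32$, we can undo it by leaving the hole and returning. These detours cost at most $R/8$ in total.

For the remaining pairs $(j,a)$, we have $2^j>s/32$, and $B_a$ meets both $H_j$ and its complement. For a given $a$, at most $7+\log k_a$ of these levels have $2^j\le2k_as$. For any other such level, one of the two coordinate intervals of $B_a$ contains a number congruent to $2^j$ or $2^{j+1}$ modulo $2^{j+4}$. That interval is too short to contain a multiple of $2^{j+4}$ as well, so it cannot play the same role for a level $j'\ge j+4$. Hence there are at most 8 such levels.

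Thus $O(m)$ pairs $(j,a)$ remain, and they produce $q^{O(m)}$ labels. The position of the endpoint lies in an $\ell_1$ ball of radius $R$ in dimension $2m$, which is covered by $2^{O(m)}$ balls of radius $R/8$. So $2^{O(m)}$ balls of radius $R/4$ cover all the endpoints. ∎

We now turn to Theorem 4.1. Fix an admissible $\rho$. The first three lemmas concern a single plane $a$. For $z\in\mathbb Z^2$, let $v+z$ be the node obtained by adding $z$ to $x_a$. We say that $z$ *$t$-blocks* $v$ if both $\rho(v,v+z)\ge t$ and $\rho(v,v-z)\ge t$. Probabilities are over a uniformly random $v\in X$ unless stated otherwise.

**Lemma 4.4** Let $\zeta\in[-6,6)^2$ and $z_j=\lfloor2^j\zeta\rfloor$, rounded in each coordinate. Then
$$\sum_{j=1}^L2^{-j}\Pr[z_j\ t\text{-blocks }v]\le14Y_a/t .$$

*Proof:* Let $\bar\rho=\min(\rho/t,1)$, which is a pseudometric, and let $E(z)$ be the expectation of $\bar\rho(v,v+z)$. The function $E$ is subadditive, and $E(z)\le\|z\|_\infty Y_a/t$. The quantity
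$$\bar\rho(v-z,v)+\bar\rho(v,v+z)-\bar\rho(v-z,v+z)$$
is nonnegative, and it is at least 1 if $z$ $t$-blocks $v$. The probability of blocking is therefore at most $2E(z)-E(2z)$. Since $z_{j+1}-2z_j\in\{0,1\}^2$, the sum in the lemma is at most
$$\sum_{j=0}^L2^{-j}\big(2E(z_j)-E(z_{j+1})+Y_a/t\big)\le2E(z_0)+2Y_a/t\le14Y_a/t.\qquad∎$$

The next lemma says that a two-coloring of a frame around a hole has few approximate centers of antisymmetry. This is where we need two dimensions, since the proof walks around the frame. For a positive integer $r$, define the following sets of lattice points:
$$Q=[0,r)^2,\qquad W=\{w:2r\le\|w\|_\infty\le5r\},\qquad B=[-3r,-2r)^2 .$$
If $x\in Q$ and $w\in B$, then both coordinates of $2x-w$ lie in $(2r,5r)$. In particular, $w$ and $2x-w$ both belong to $W$.

**Lemma 4.5** Let $f:\mathbb Z^2\to\{0,1\}$, and let $P$ be the number of grid edges inside $W$ whose ends have different colors. Let $0<\delta\le1/4$. Let $S$ be a set of points $x\in Q$, for each of which $f(w)=f(2x-w)$ holds for at most $\delta r^2$ points $w\in W$. Then $|S|=O((\delta r+1)P)$.

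*Proof:* Assume that $S$ contains a point $x$. Choose $w,w'$ independently and uniformly in $B$, put $w^*=2x-w$, and consider the four moves
$$(w_1,w_2)\to(w_1',w_2)\to(w_1',w_2')\to(w_1^*,w_2')\to(w_1^*,w_2^*).$$
The first and last points have different colors with probability at least $3/4$. So some move changes the color with probability at least $3/16$. That move is uniformly distributed over $r^3$ directed axis-parallel segments. These lie in $W$, have length at most $8r$, and have fewer than $2r$ different signed lengths.

Suppose that the move is horizontal. The vertical case is the same, with columns in place of rows. Let $N(s)$ be the number of horizontal segments of length $s$ in $W$ whose ends have different colors. We have shown that $N(s)>r^2/16$ for some $s\le8r$. The function $N$ is subadditive and $N(1)\le P$, so $P\ge r/128$.

Now let $y$ and $y'=y+(h,0)$ be points of $S$, with $h>0$. The reflection of $w$ in $y$ equals the reflection of $w+(2h,0)$ in $y'$. If $w$ and $w+(2h,0)$ have different colors, one of them has the color of this common reflection. Hence $N(2h)\le2\delta r^2$. Dividing $s$ by $2h$ with remainder gives
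$$r^2/16<N(s)\le 8\delta r^3/h+2hP .$$
It follows that $h<256\delta r$ or $h>r^2/(64P)$.

Divide each row of $Q$ into $\lceil64P/r\rceil\le192P/r$ intervals of length at most $r^2/(64P)$. Each interval contains at most $256\delta r+1$ points of $S$. There are $r$ rows, so $|S|\le192P(256\delta r+1)$. ∎

**Lemma 4.6** For every $\gamma\in\Gamma_a$ and $t>0$,
$$\sum_{j=1}^L2^{-j}\Pr[\rho(v,v^{j,\gamma})\ge t]=O(\sqrt L\,Y_a/t).$$

*Proof:* Put $\delta=1/(4\sqrt L)$ and $\epsilon=t/8$. Fix a level $j$, and write $r=2^j$ and $\bar v=v^{j,\gamma}$. Let $Z_j$ be the set of the $140r^2$ lattice points in $[-6r,6r)^2\setminus[-r,r)^2$. Call $z\in Z_j$ *good* for $v$ if it $\epsilon$-blocks neither $v$ nor $\bar v$. Call $v$ *regular* if $\rho(v,\bar v)\ge t$ and all but at most $\delta r^2$ vectors of $Z_j$ are good for $v$.

We first count the regular nodes. Fix all coordinates other than $x_a$, and identify the resulting set of nodes with $T$. Regular nodes lie in holes, because $\rho(x,\bar x)=0$ for $x\notin H_j$. Consider one hole, translate coordinates so that it is $Q$, and let $S$ be its set of regular nodes. Note that $w-x\in Z_j$ whenever $x\in Q$ and $w\in W$.

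Let $x\in S$, and let $z$ be good for $x$. The points $x\pm z$ lie outside $H_j$, so each is at distance zero from its barred copy. Hence each of $x,\bar x$ is at distance less than $\epsilon$ from one of $x\pm z$. Since $\rho(x,\bar x)\ge t$, we obtain:

$(*)$ One of $x\pm z$ is at distance less than $\epsilon$ from $x$, and the other is at distance less than $\epsilon$ from $\bar x$.

If $S$ is nonempty, fix $y\in S$, and consider any $x\in S$. Since $3\delta<1$, there is a $w\in B$ such that $w-x$ is good for $x$, and both $w-y$ and $(2x-w)-y$ are good for $y$. By $(*)$, each of $x,\bar x$ is then at distance less than $2\epsilon$ from $y$ or from $\bar y$. They cannot be near the same one, because $4\epsilon<t$. Applying $(*)$ again, we see that for *every* $z$ that is good for $x$, one of $x\pm z$ is at distance less than $3t/8$ from $y$, and the other is at distance more than $5t/8$ from $y$.

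Color each point according to whether its distance from $y$ exceeds a threshold in $[3t/8,5t/8]$, and extend the coloring periodically to $\mathbb Z^2$. For every such threshold, $S$ satisfies the hypothesis of Lemma 4.5. Let $\rho(W)$ be the total $\rho$-length of the grid edges inside $W$. By averaging, some threshold gives $P\le4\rho(W)/t$. So $|S|=O((\delta r+1)\rho(W)/t)$. The frames $W$ of different holes of level $j$ are disjoint, and therefore
$$\Pr[v\text{ is regular}]=O((\delta2^j+1)Y_a/t).$$

By Markov's inequality, the probability that $\rho(v,\bar v)\ge t$ and $v$ is not regular is at most
$$\frac{280}{\delta}\Pr[z\ \epsilon\text{-blocks }v],$$
where $z$ is uniform in $Z_j$. If $\zeta$ is uniform in $[-6,6)^2\setminus[-1,1)^2$, then $\lfloor2^j\zeta\rfloor$ is uniform in $Z_j$ for every $j$. So Lemma 4.4 applies, and the sum to be estimated is
$$O\big((\delta L+1+1/\delta)\,Y_a/t\big)=O(\sqrt L\,Y_a/t).\qquad∎$$

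Next we combine the planes. Let $\Phi$ be an active fiber of level $j$. Choose a set $A$ of exactly $\lfloor1.02pm\rfloor\ge pm$ planes that includes all those with $x_a\in H_j$. A *random step* in $\Phi$ goes from $v$ to $v^{j,\gamma}$, where $v\in\Phi$, $a\in A$ and $\gamma\in\Gamma_a$ are chosen uniformly. Both ends of the step are uniform in $\Phi$. Call $U\subseteq\Phi$ *closed* if it contains all nodes of $\Phi$ that are at distance zero from it.

**Lemma 4.7** If $U$ is closed and contains a fraction $\mu$ of $\Phi$, then a random step starts in $U$ and ends outside it with probability at least $\frac78\mu(1-\mu)$.

*Proof:* Identify $\Phi$ with $\Gamma$. The characters of $\Gamma$ are indexed by the vectors $c\in K^\perp$. Averaging over $\Gamma_a$ preserves the character of $c$ if $c_a=0$ and annihilates it otherwise. For $a\notin A$, the set $U$ is invariant under $\Gamma_a$, since these translations are along switches. So the Fourier coefficient $\hat U(c)$ of its indicator vanishes unless $c$ is supported in $A$. Writing $|c|$ for the number of nonzero entries of $c$, the probability in question is
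$$\sum_{c\neq0}|\hat U(c)|^2\frac{|c|}{|A|}\ge\frac{0.9}{1.02}\,\mu(1-\mu)\ge\frac78\,\mu(1-\mu).\qquad∎$$

Let $\pi_\Phi(t)$ be the probability that the ends of a random step are at distance at least $t$. Let $b_\Phi(t)$ be the probability that $(2^j,0)$ $t$-blocks $v$ in plane $a$, for uniform $v\in\Phi$ and $a\in A$. Put
$$t_0=\frac1{8m\log_{17/16}q}=\Theta(1/m).$$
The point of the next lemma is that the small threshold $t_0$ appears only in $b_\Phi$, whose estimate does not contain the factor $\sqrt L$.

**Lemma 4.8** Two independent uniform nodes of $\Phi$ are at distance at least 1 with probability at most
$$8\,b_\Phi(t_0)+2\sum_{n\ge1}\left(\frac89\right)^n\pi_\Phi\!\left(\frac1{4n(n+1)}\right).$$

*Proof:* We may assume that $b_\Phi(t_0)\le1/8$. Call a step *short* if its ends are at distance less than $2t_0$. Consider a plane $a\in A$ and a coset of $\Gamma_a$ in $\Phi$. If $x_a\notin H_j$, all steps within this coset are short. Otherwise $x_a\pm(2^j,0)\notin H_j$. The right translates of the nodes of the coset are then at distance zero from each other, and so are the left translates. Hence the nodes that are not $t_0$-blocked form two groups, each of diameter less than $2t_0$. If a fraction $b$ of the coset is blocked, a step within it is short with probability at least $(1-b)^2/2\ge1/2-b$. Altogether, a random step is short with probability at least $3/8$.

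Partition $\Phi$ by growing balls. Pick a remaining node, and let $C_n$ be the set of remaining nodes within distance $2nt_0$ of it. Take the first $n\ge0$ with $|C_{n+1}|\le\frac{17}{16}|C_n|$, remove $C_n$ as a cluster, and repeat. The clusters are closed. They have radius at most $1/4$, because $|\Phi|\le q^m$. A short step between two clusters has an end in one of the layers $C_{n+1}\setminus C_n$, and these layers together contain at most $1/16$ of $\Phi$. So a random step stays in its cluster with probability at least $3/8-1/8=1/4$.

If the largest cluster contains a fraction $\mu$ of $\Phi$, then Lemma 4.7, summed over the clusters, shows that a step leaves its cluster with probability at least $\frac78(1-\mu)$. Hence $\mu\ge1/7$. Let $v_0$ be the center of this cluster.

For $n\ge1$, let $U_n$ be the set of nodes of $\Phi$ at distance at least $\frac14+\frac1{4n}$ from $v_0$, and let $\mu_n\le6/7$ be its fraction of $\Phi$. By Lemma 4.7, a step leaves $U_n$ with probability at least $\mu_n/8$. Such a step either ends in $U_{n+1}\setminus U_n$ or has length at least $1/(4n(n+1))$. Therefore
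$$\frac98\mu_n\le\mu_{n+1}+\pi_\Phi\!\left(\frac1{4n(n+1)}\right).$$
Iterating this inequality bounds $\mu_1$ by the series in the lemma. A pair at distance at least 1 has an end in $U_1$, which happens with probability at most $2\mu_1$. ∎

*Proof of Theorem 4.1:* Give an active fiber $\Phi$ of level $j$ the weight $\nu(\Phi)=2^{-j}|\Gamma|/|X|$. The demand of a set of ordered pairs of distinct nodes in $\Phi$ is then $\nu(\Phi)$ times the probability that two independent uniform nodes of $\Phi$ form such a pair. Sum Lemma 4.4, with $\zeta=(1,0)$, and Lemma 4.6 over all planes. Since $|A|\ge pm$, we get
$$\sum_\Phi\nu(\Phi)\,b_\Phi(t)=O\!\left(\frac{Y}{mt}\right),\qquad\sum_\Phi\nu(\Phi)\,\pi_\Phi(t)=O\!\left(\frac{\sqrt L\,Y}{mt}\right). \tag{3}$$

For (a), let $\rho$ be 1 on pairs separated by the cut and 0 on other pairs. It is admissible, and $Y=u(U)$. If $U$ contains a fraction $\mu$ of $\Phi$, then Lemma 4.7 shows that a random pair in $\Phi$ is separated with probability $2\mu(1-\mu)\le3\pi_\Phi(1)$. The second estimate in (3) gives (a).

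For (b), scale $\rho$ so that $t=1$. By Lemma 4.8 and (3), the demand in question is
$$O\!\left(\frac{Y}{mt_0}\right)+O\!\left(\frac{\sqrt L\,Y}{m}\right)\sum_{n\ge1}\left(\frac89\right)^nn(n+1)=O\!\left(1+\frac{\sqrt L}{m}\right)Y .$$

For (c), fix $j$ and choose $v\in X$ and $\gamma\in\Gamma$ uniformly. Call plane $a$ *deep* if $x_a$ is at least $2^j/100$ steps from the complement of $H_j$. The planes are independent, and each is deep with probability at least $0.98^2p>0.96p$. Since $m$ is large, with probability at least $3/4$ the fiber of $v$ is active and at least $0.95pm$ planes are deep.

The number of elements of $\Gamma$ that lie in a sum of at most $(1-0.92p)m$ of the subgroups $\Gamma_a$ is at most
$$2^mq^{(1-0.92p)m}\le2^mq^{-0.01pm}|\Gamma|\le2^{-m}|\Gamma|.$$
If $\gamma$ is not such an element, every path from $v$ to $v^{j,\gamma}$ uses switches of level $j$ in all but at most $0.92pm$ planes. So with probability at least $1/2$ the fiber is active and every such path has to leave $H_j$ in at least $0.03pm$ deep planes. In this case $\rho_0(v,v^{j,\gamma})=\Omega(m2^j)$. Level $j$ therefore contributes $2^{-j}\cdot\Omega(m2^j)=\Omega(m)$ to the sum in (c), and there are $L$ levels. ∎
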